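\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage[bottom=1.25in, top=1.25in, left=0.85in, right=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\title{On the Underranking of Rankings that Stay Group-Fair under Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score is computed once and then read by many decision makers, each of whom sees only the items that pass her own filter. Gorantla, Deshpande and Louis showed that the top of a single list can be made group-fair while multiplying each item's rank by at most a constant. They call this factor the underranking. We show that their guarantee cannot be extended to a ranking that must remain fair after filtering, and we determine what replaces it.

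We ask that, in every $k$ consecutive entries of every filtered list, the share of each group be within $\delta$ of its share among the items that pass the filter. Consider $N$ items, a fixed $\delta\in(0,1)$, windows of length $k\ge C\log^3N$, any number of groups, and filters that form a laminar family. The optimal worst-case underranking is then $(N/k)^\theta$ up to a factor $O(\log^2N)$, where $(1-\theta)\theta^{\theta/(1-\theta)}=\delta$. The lower bound uses $O(\log N)$ nested filters and $O(\log N)$ groups. The matching algorithm never looks at the groups. For two groups, nested filters and $\delta<1/2$, we also find the exact exponent. At $\delta=0.1$ the two exponents are about $0.76$ and $0.64$. If a filter may put thresholds on two features and $\delta<1/2$, then underranking $\Omega(N/k)$ can be unavoidable.
\end{abstract}

\section{Introduction}
Many rankings are never read in full. An examination board publishes one merit list, and each college looks at the candidates who meet its eligibility cutoff. A recruiting platform keeps one order of profiles, and each recruiter restricts it to a region or to a minimum amount of experience. A marketplace orders its products once, and a shopper chooses a category or a maximum price. In each case the user sees a \emph{pool} of items in the order inherited from one global ranking. Fair representation in the global ranking says little about these filtered lists, although they are the lists on which decisions are made.

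\paragraph{Underranking and filtering.}
Gorantla, Deshpande and Louis \cite{GDL21} measure the harm that a fairness intervention does to individuals by its \emph{underranking}, the largest ratio of an item's new rank to its merit-based rank. They require each group $l$ to hold a fraction between $\beta_l$ and $\alpha_l$ of $k$ consecutive ranks. For disjoint blocks of $k$ ranks at the top of the list, with integral quotas, they prove that the optimal worst-case underranking is
\[
1\Big/\min\Big\{\min_l\alpha_l,\ 1-\textstyle\sum_{l\ne l_*}\beta_l\Big\},\qquad l_*=\arg\min_l\beta_l ,
\]
and they obtain a comparable bound for sliding windows. Their experiments with several groups use $\alpha_l=p_l+\delta$ and $\beta_l=p_l-\delta$, where $p_l$ is the share of group $l$ in the population. The bound is then at most $1/\delta$, whatever the number of items.

Among their motivating applications are systems that publish only a score, such as credit ratings and standardized tests. They also point out that their fairness notion survives the deletion of the top items. This suggests asking how much more deletion can be tolerated. Is there a single ranking with small underranking that is proportionally fair in every pool to which a user might restrict it? The most favorable families of pools are chains, which come from a threshold on one feature, and laminar families, which come from a hierarchy of categories or regions.

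\paragraph{Our contributions.}
We show that the cost is polynomial in the number $N$ of items already for chains, and we find its exponent.
\begin{itemize}[leftmargin=*]
\item For every number $\ell\ge2$ of groups and every $0<\delta<1-1/\ell$, a chain of $O(\log N)$ pools can force underranking $\Omega((N/k)^{\theta_\ell(\delta)})$, for an explicit $\theta_\ell(\delta)>0$ (Theorem~\ref{thm:lower}). This holds for every $k$. It holds even if only the lower quotas are enforced, on disjoint blocks, in a small constant fraction of each list.
\item With no restriction on the number of groups, the limiting exponent $\theta_\infty(\delta)$ is exact for laminar families, provided $k\ge C\log^3N$ (Theorem~\ref{thm:laminar} and Corollary~\ref{cor:exact}). Our algorithm is fair in every window of every filtered list, down to the last item. It does not use the protected attribute, so in this setting access to the attribute cannot improve the worst-case exponent.
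\item For two groups and a chain, the smaller exponent $\theta_2(\delta)$ is exact under the same condition on $k$ (Theorem~\ref{thm:two} and Corollary~\ref{cor:exact}).
\item Without laminarity the exponent is $1$ for every $\delta<1/2$. Two groups and thresholds on two features suffice to show this (Theorem~\ref{thm:general}).
\end{itemize}

\paragraph{Related work.}
The closest work is \cite{GDL21}, from which we take both underranking and window fairness. Representation constraints on the prefixes of one list were studied in \cite{ZBC17,CSV18}, and their effect on the worst-off individual in \cite{GB21}. Ghosh et al.\ \cite{GDB26} reorder streams to make windows fair. Laminar families occur in \cite{GMDL23,AY26} as hierarchies of quotas, which limit how many items of each set occupy given ranks of one list. In our problem a pool has no quota. The constraint concerns its internal composition, and windows are counted after filtering.

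It is well known that statistical parity need not pass to subpopulations \cite{DHP12,KNRW18,DI19}. In ranking, Taturyan, Laclau and Cl\'emen\c{c}on \cite{TLC26} require parity between groups of users within disjoint categories of items, in expectation. We know of no earlier bound on the loss of rank needed to make one order fair in many overlapping pools.

Sorting by independently perturbed scores is a standard way to randomize a ranking, and concentration bounds were used to handle uncertain protected attributes in \cite{MV22}. Our scores are inspired by two classical facts. A power less than one of a maximal function is comparable to its local averages \cite{CR80}. The supremum of a continuous nonnegative martingale that starts at $a$ and tends to zero has the law of $a/U$ with $U$ uniform (Doob's maximal identity, see \cite{NY06}). Lemma~\ref{lem:smooth} is a discrete version of the second fact. We prove what we need directly.

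\section{Preliminaries}
Let $N\ge2$ and $1\le k\le N$. We name each item by its true rank, so the items are $[N]=\{1,\dots,N\}$ and item $1$ is the best. A \emph{ranking} is a bijection $\pi:[N]\to[N]$ that gives item $x$ the rank $\pi(x)$. The items are partitioned into groups $G_1,G_2,\dots$. We are also given a family $\F$ of nonempty subsets of $[N]$, called \emph{pools}, with $[N]\in\F$. The family is a \emph{chain} if any two pools are nested, and \emph{laminar} if any two are nested or disjoint. A laminar family has fewer than $2N$ pools.

The \emph{filtered list} of a pool $S$ is the list of its items in increasing order of $\pi$. The share of group $l$ in $S$ is $p_l(S)=|S\cap G_l|/|S|$. We write $H=\sum_{x=1}^N1/x$ and $s^+=\max\{s,0\}$. The letter $C$ denotes a sufficiently large absolute constant.

\begin{definition}[Group Fairness under Filtering]
A ranking is \emph{$(\delta,k)$-fair} for $\F$ if, for every pool $S$ and group $l$, any $k$ consecutive entries of the filtered list of $S$ include at least $(p_l(S)-\delta)k$ and at most $(p_l(S)+\delta)k$ items of $G_l$.
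\end{definition}

\begin{definition}[Underranking \cite{GDL21}]
The \emph{underranking} of $\pi$ is $\max_x\pi(x)/x$.
\end{definition}

Pools with fewer than $k$ items impose no constraint. We measure underranking in the global list, and discuss underranking inside the pools after Corollary~\ref{cor:exact}.

We now define the exponents. For $z\in[0,1]$ and an integer $\ell\ge2$, let
\[
h_\ell(z)=\frac1{1+z+\dots+z^{\ell-1}},\qquad h_\infty(z)=1-z .
\]
For $\ell\in\{2,3,\dots\}\cup\{\infty\}$ and $\theta\in(0,1]$, let
\[
\Delta_\ell(\theta)=\max_{z\in[0,1]}\big(h_\ell(z)-h_\ell(z^\theta)\big).
\]
Applying this definition at $z$ and at $z^{1/\theta}$, and using that $h_\ell$ is decreasing, we get
\begin{equation}\label{eq:band}
z^{1/\theta}\le s\le z^\theta\quad\Longrightarrow\quad|h_\ell(s)-h_\ell(z)|\le\Delta_\ell(\theta)\qquad(z\in[0,1]).
\end{equation}

\begin{lemma}\label{lem:exponent}
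The function $\Delta_\ell$ is a decreasing bijection from $(0,1)$ onto $(0,1-1/\ell)$, where $1/\infty=0$. Its inverse $\theta_\ell$ is locally Lipschitz, and $\theta_\ell(\delta)\to\theta_\infty(\delta)$ as $\ell\to\infty$.
\end{lemma}
\begin{proof}
The function $F(z,\theta)=h_\ell(z)-h_\ell(z^\theta)$ is continuous on $[0,1]\times(0,1]$. It vanishes if $z\in\{0,1\}$ or $\theta=1$, and $\partial_\theta F<0$ for $0<z<1$. So $\Delta_\ell$ is continuous and positive on $(0,1)$. It tends to $0$ as $\theta\to1$, and to $h_\ell(0)-h_\ell(1)=1-1/\ell$ as $\theta\to0$.

Let $\theta<\theta'$ lie in a compact subinterval of $(0,1)$. A maximizer $z'$ for $\theta'$ then lies in a fixed compact subset of $(0,1)$. Hence $\Delta_\ell(\theta)-\Delta_\ell(\theta')\ge F(z',\theta)-F(z',\theta')\ge c(\theta'-\theta)$, for some $c>0$ that depends on the subinterval. This gives strict monotonicity and the Lipschitz property. Finally, $0\le h_\ell(z)-h_\infty(z)=z^\ell h_\ell(z)\le1/\ell$, so $|\Delta_\ell-\Delta_\infty|\le1/\ell$.
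\end{proof}

Maximizing $z^\theta-z$ gives $\Delta_\infty(\theta)=(1-\theta)\theta^{\theta/(1-\theta)}$. In particular $\theta_\infty(1/4)=1/2$, and $\theta_\infty(\delta)=1-e\delta+O(\delta^2)$ as $\delta\to0$. Table~\ref{tab:exp} shows some values.

\begin{table}[h]
\centering
\begin{tabular}{|l|ccc|}
\hline
 & $\delta=0.05$ & $\delta=0.1$ & $\delta=0.25$\\
\hline
$\theta_2(\delta)$ & 0.80 & 0.64 & 0.29\\
$\theta_\infty(\delta)$ & 0.87 & 0.76 & 0.50\\
\hline
\end{tabular}
\caption{The exponents, rounded to two decimals.}
\label{tab:exp}
\end{table}

\section{Trade-off between Underranking and Fairness under Filtering}

We begin with the lower bound. It assumes much less than $(\delta,k)$-fairness. In particular, it applies when fairness is promised only for the top blocks of each list, as in \cite{GDL21}.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\ell\in\{2,3,\dots\}\cup\{\infty\}$, $\delta\in(0,1-1/\ell)$ and $\rho\in(0,1]$. There is $c>0$ with the following property. For all $k\le N$ there are a partition of $[N]$ into at most $\ell$ groups ($O(\log N)$ groups if $\ell=\infty$) and a chain of $O(\log N)$ pools, each of the form $[n]$, for which the following holds. Suppose that, for every pool $S$ and group $l$, each of the first $\floor{\rho|S|/k}$ disjoint blocks of $k$ entries in the filtered list of $S$ has at least $(p_l(S)-\delta)k$ items of $G_l$. Then the underranking is at least $c\,(N/k)^{\theta_\ell(\delta)}$.
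\end{theorem}
\begin{proof}
Implicit constants depend only on $\ell,\delta,\rho$. Let $\theta=\theta_\ell(\delta)$, and let $z\in(0,1)$ attain $\Delta_\ell(\theta)=\delta$. Put
\[
\omega=z^\theta\in(z,1),\qquad \beta=h_\ell(\omega)=h_\ell(z)-\delta\in(1/\ell,1).
\]
For finite $\ell$, let $K=\beta\ell k/(\beta\ell-1)$ and $j_0=\ell-1$. For $\ell=\infty$, let $K=k$ and $j_0=0$.

\emph{The instance.} Let $d_0=\ceil{(K+k)/\rho}$, $d_{j+1}=\ceil{d_j/z}$, and $n_j=d_0+\dots+d_j$. We have $z^jd_j\le d_0+z+z^2+\dots\le d_0/(1-z)$ and $d_{j-1}\le zd_j$. Therefore
\begin{equation}\label{eq:sizes}
d_0z^{-j}\le n_j\le d_0z^{-j}/(1-z)^2 .
\end{equation}
In particular $d_0$ and $n_{j_0}$ are $O(k)$. If $N<n_{j_0}$, the theorem holds for small $c$, since every ranking has underranking at least $1$. Otherwise let $J\ge j_0$ be the largest index with $n_J\le N$. The pools are $[N]$ and $S_j=[n_j]$ for $0\le j\le J$. Let $D_0=S_0$ and $D_j=S_j\setminus S_{j-1}$. The layer $D_j$ belongs to group $g(j)$, where $g(j)=1+(j\bmod\ell)$ for finite $\ell$ and $g(j)=1+j$ for $\ell=\infty$. The items outside $S_J$ belong to group $1$.

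Split the sequence $D_j,D_{j-1},\dots,D_0$ into runs of $\ell$ layers. The last run may be shorter, and there is just one run if $\ell=\infty$. The first layer of each run lies in group $g(j)$. Since $d_{i-1}\le zd_i$, it makes up at least a fraction $h_\ell(z)$ of its run. Hence $p_{g(j)}(S_j)-\delta\ge\beta$.

\emph{Growth of a prefix.} Take a ranking as in the statement, with underranking $\gamma$. Let $P$ be the set of items with rank at most $\gamma n_{j_0}$, so that $S_{j_0}\subseteq P$. Put $m_j=\min\{|P\cap S_j|,\rho n_j\}$. The set $P\cap S_j$ is a prefix of the filtered list of $S_j$ and contains $\floor{m_j/k}$ constrained blocks. Thus
\begin{equation}\label{eq:quota}
|P\cap S_j\cap G_{g(j)}|\ge\beta(m_j-k).
\end{equation}

We show by induction that $m_j\ge\lambda_j:=K+k\omega^{-j}$ for $0\le j\le J$. By \eqref{eq:sizes}, $\rho n_j\ge(K+k)z^{-j}\ge\lambda_j$. So the claim holds whenever $m_j=\rho n_j$, and in particular for $j\le j_0$. Suppose now that $j>j_0$ and $m_j=|P\cap S_j|$.

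\textbf{Case 1:} $\ell$ is finite. The groups $g(j),\dots,g(j-\ell+1)$ are distinct, and $S_{j-i}\subseteq S_j$. So \eqref{eq:quota} gives
\[
m_j\ge\beta\sum_{i=0}^{\ell-1}(m_{j-i}-k).
\]
The numbers $\lambda_j$ satisfy this relation with equality, because $\beta\ell(K-k)=K$ and $\beta\sum_{i=0}^{\ell-1}\omega^i=1$. Subtracting, we get $(1-\beta)(m_j-\lambda_j)\ge\beta\sum_{i=1}^{\ell-1}(m_{j-i}-\lambda_{j-i})\ge0$.

\textbf{Case 2:} $\ell=\infty$. Group $g(j)$ does not meet $S_{j-1}$, so \eqref{eq:quota} gives $m_j\ge m_{j-1}+(1-\omega)(m_j-k)$. Hence $m_j-k\ge(m_{j-1}-k)/\omega\ge k\omega^{-j}$.

This proves the claim. Since $N<n_{J+1}$, \eqref{eq:sizes} gives $z^{-J}\ge z(1-z)^2N/d_0=\Omega(N/k)$. Therefore
\[
\gamma n_{j_0}\ge|P|\ge m_J\ge k\,(z^{-J})^\theta=k\cdot\Omega\big((N/k)^\theta\big).
\]
As $n_{j_0}=O(k)$, the theorem follows.
\end{proof}

The pools in this construction are simply the candidates who clear various cutoffs on true merit. The next two theorems show that, for $\ell=\infty$ and for $\ell=2$, no other chain gives a larger exponent.

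\begin{theorem}[Trade-off for laminar families]\label{thm:laminar}
Let $\F$ be laminar, $\theta\in(0,1)$, $\eta\in(0,1/4]$ and $k\ge C\eta^{-2}\ln N$. There is a randomized algorithm that does not read the groups and has the following guarantee. For every partition into any number of groups, with probability at least $1/2$, its output
\begin{enumerate}
\item has underranking at most $\dfrac{25H}{\theta\eta}\,(N/k)^\theta$, and
\item is $(\Delta_\infty(\theta)+9\eta,\,k)$-fair for $\F$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Trade-off for two groups]\label{thm:two}
Let $\F$ be a chain, let there be two groups, and let $\theta,\eta,k$ be as in Theorem~\ref{thm:laminar}. There is a randomized algorithm, which reads the groups, whose output with probability at least $1/2$
\begin{enumerate}
\item has underranking at most $25\,(\theta^2\eta)^{-1/\theta}(HN/k)^\theta$, and
\item is $(\Delta_2(\theta)+9\eta,\,k)$-fair for $\F$.
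\end{enumerate}
\end{theorem}

For a class of instances with $N$ items, let $\gamma^*$ be the least $\gamma$ such that every instance in the class has a $(\delta,k)$-fair ranking with underranking at most $\gamma$.

\begin{corollary}\label{cor:exact}
Fix $\delta$, let $N$ be sufficiently large, and let $C\ln^3N\le k\le N$. With constants depending only on $\delta$, the following hold.
\begin{enumerate}
\item If $0<\delta<1$, then for laminar families (or for chains) and any number of groups,
\[
\Omega\big((N/k)^{\theta_\infty(\delta)}\big)\le\gamma^*\le O\big((N/k)^{\theta_\infty(\delta)}\log^2N\big).
\]
\item If $0<\delta<1/2$, then for chains and two groups,
\[
\Omega\big((N/k)^{\theta_2(\delta)}\big)\le\gamma^*\le(N/k)^{\theta_2(\delta)}(\log N)^{O(1)}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The lower bounds come from Theorem~\ref{thm:lower}. For the upper bounds, take $\eta=1/\ln N$ and $\theta=\theta_\ell(\delta-9\eta)$, with $\ell=\infty$ in Theorem~\ref{thm:laminar} and $\ell=2$ in Theorem~\ref{thm:two}. By Lemma~\ref{lem:exponent}, $\theta=\theta_\ell(\delta)+O(1/\ln N)$. Hence $(N/k)^\theta=O((N/k)^{\theta_\ell(\delta)})$.
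\end{proof}

The two sides of the corollary use the same $\delta$, so no relaxation of the quotas is involved. A small constant $\eta$ gives an exponent arbitrarily close to the optimum once $k$ is a large enough multiple of $\log N$.

One may also want small underranking inside every pool. Let $r(x)$ be the best position that $x$ has in any pool under the true ranking. At most $|\F|s$ items have $r(x)\le s$. Sort the items by $r$ and run our algorithms with this order as the true ranking. If the resulting underranking is $\gamma$, then $x$ appears among the first $\gamma|\F|r(x)$ entries of every filtered list that contains it. So for families of $O(\log N)$ pools, which include those of Theorem~\ref{thm:lower}, this stronger requirement has the same exponents.

\begin{algorithm}[t]
\KwIn{Parameters $\theta,\eta,k,A$, and the laws of independent positive random variables $Y_1,\dots,Y_N$ with $Y_x\le Ax$.}
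Set $\kappa:=1-\theta$, $\ \psi(s):=\min\{s^\kappa,\,1,\,(\eta s)^{-\kappa/\theta}\}$, and $Z:=\int_0^\infty\psi(s)\,ds/s$\;
\For{$x:=1$ \KwTo $N$}{
Draw $Y_x$, and independently draw $R_x>0$ with density $\psi(s)/(Zs)$\;
Set the key $V_x:=Y_xR_x$\;
Set the deadline $v_x:=\dfrac{Ax}{\eta}\left(\dfrac{4Hx}{\eta k}\right)^{\theta/\kappa}$\;
}
Output the items in increasing order of $\min\{V_x,v_x\}$\;
\caption{Ranking by perturbed smoothed ranks}
\label{alg}
\end{algorithm}

\paragraph{Overview of Algorithm~\ref{alg} and proof outline.}
Suppose that we draw items with weight $x^{-\kappa}$, where $\kappa=1-\theta$. In any pool $[n]$, the first $zn$ items then receive about a fraction $z^\theta$ of the weight. No subset of the pool gains more than about $\max_z(z^\theta-z)=\Delta_\infty(\theta)$ in share. This is the profile that the lower bound forces.

Two difficulties remain. First, in a general hierarchy the best items may be scattered over many pools. We therefore replace the true rank $x$ by a random \emph{smoothed rank} $Y_x\le x$ that is uniformly distributed within every pool, apart from an independent truncation (Lemma~\ref{lem:smooth}). Second, favored parts of a pool are used up early, and the rest of its list must still be fair. We choose the upper tail of the noise $R_x$ so that the late profile is $z^{1/\theta}$, which by \eqref{eq:band} costs the same slack as $z^\theta$. The flat middle part of $\psi$ keeps the two errors from adding up (Lemma~\ref{lem:weights}). With this tail only $\eta k$ items miss their deadlines, and moving them up has little effect on any window. Theorem~\ref{thm:two} uses the same algorithm with different smoothed ranks.

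\subsection{Proof of Theorem~\ref{thm:laminar} and Theorem~\ref{thm:two}}

We use the notation of Algorithm~\ref{alg}. Ties have probability zero. Direct integration gives $Z=1/\kappa+\ln(1/\eta)+\theta/\kappa$. Bounding $\psi$ by its first term and by its third term, we obtain, for all $s>0$,
\begin{equation}\label{eq:tails}
\Pr[R_x\le s]\le s^\kappa,\qquad\Pr[R_x>s]\le(\eta s)^{-\kappa/\theta}.
\end{equation}
Call item $x$ \emph{late} if $V_x>v_x$. We start with the underranking.

\begin{lemma}\label{lem:under}
Suppose that $\sum_x\Pr[Y_x\le y]\le By$ for all $y>0$, and let
\[
\Gamma=\frac6\theta\left(\frac{AB}\eta\right)^{\kappa}\left(\frac{4HN}{\eta k}\right)^{\theta}.
\]
With probability at least $0.7$, at most $\eta k$ items are late and the output has underranking at most $\Gamma+1$.
\end{lemma}
\begin{proof}
By \eqref{eq:tails} and $Y_x\le Ax$, item $x$ is late with probability at most
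\[
\big(\eta v_x/(Ax)\big)^{-\kappa/\theta}=\eta k/(4Hx).
\]
These probabilities sum to at most $\eta k/4$. By Markov's inequality, more than $\eta k$ items are late with probability at most $1/4$.

The sum of the laws of the $Y_x$ gives mass at most $\min\{By,N\}$ to $(0,y]$. Since $y^{-\kappa}$ is decreasing,
\[
\sum_x\E\,Y_x^{-\kappa}\le B\int_0^{N/B}y^{-\kappa}\,dy=B^\kappa N^\theta/\theta .
\]
Let $L_x$ be the number of keys that are at most $v_x$. By \eqref{eq:tails}, $\E L_x\le v_x^\kappa B^\kappa N^\theta/\theta=\Gamma x/6$. A sum $L$ of independent indicators satisfies $\Pr[L\ge t]\le2^{-t}$ whenever $t\ge6\,\E L$ \cite[Theorem~4.4]{MU05}. Taking $y=AN$ in the hypothesis shows that $AB\ge1$, so $\Gamma\ge6$. Thus $L_x\le\Gamma x$ for all $x$, except with probability at most $\sum_{x\ge1}2^{-6x}=1/63$.

If $x'$ is ranked no later than $x$, then $V_{x'}\le v_x$ or $v_{x'}\le v_x$. The second alternative means $x'\le x$. So the rank of $x$ is at most $L_x+x\le(\Gamma+1)x$. The total failure probability is at most $1/4+1/63<0.3$.
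\end{proof}

Next we reduce fairness to a statement about expectations. For a set $T$ of items and an interval $I$, let $\mu_T(I)=\sum_{x\in T}\Pr[V_x\in I]$. Call the keys \emph{$\sigma$-balanced} if
\[
|\mu_{S\cap G_l}(I)-p_l(S)\,\mu_S(I)|\le\sigma\mu_S(I)\qquad\text{for all pools $S$, groups $l$ and intervals $I$.}
\]
In Algorithm~\ref{alg}, the density of $V_x$ at $v$ is $\E\,\psi(v/Y_x)/(Zv)$. So its keys are $\sigma$-balanced provided that, for all $S$, $l$ and $v>0$,
\begin{equation}\label{eq:balance}
\left|\frac{\sum_{x\in S\cap G_l}\E\,\psi(v/Y_x)}{\sum_{x\in S}\E\,\psi(v/Y_x)}-p_l(S)\right|\le\sigma .
\end{equation}

\begin{lemma}\label{lem:round}
Let $\F$ be any family, $\eta\in(0,1/4]$ and $k\ge(C/3)\eta^{-2}\ln(N|\F|)$. Let $V_1,\dots,V_N$ be independent $\sigma$-balanced keys that have densities. With probability at least $0.9$, every ranking obtained by sorting the keys and then relocating at most $\eta k$ items is $(\sigma+8\eta,k)$-fair for $\F$.
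\end{lemma}
\begin{proof}
We may assume that $\sigma\le1$. For each pool $S$, cut the line into $|S|$ consecutive cells of $\mu_S$-measure $1$. Let $I$ be a union of at most $4k$ consecutive cells, and let $T$ be $S$ or a nonempty set $S\cap G_l$. The number of items of $T$ with keys in $I$ is a sum of independent indicators with variance at most $4k$. By Bernstein's inequality, it differs from $\mu_T(I)$ by more than $\eta k$ with probability at most
\[
2\exp\left(-\frac{\eta^2k^2}{8k+2\eta k/3}\right)\le2e^{-\eta^2k/9}.
\]
There are at most $|\F|N^2(N+1)$ choices of $(S,I,T)$. So with probability at least $0.9$ none of these deviations occurs. Assume this, and fix $S$ and $l$.

An arbitrary interval $I$ with $\mu_S(I)\le3k$ lies between two such unions, the smaller possibly empty, that differ in at most two cells. Its counts are therefore within $\eta k+2\le2\eta k$ of their means. Moreover, an interval containing at most $2k$ keys of $S$ has $\mu_S(I)\le3k$. Otherwise a subinterval of measure $3k$ would contain at least $3k-2\eta k>2k$ of them.

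For $X\subseteq S$, put $D(X)=|X\cap G_l|-p_l(S)|X|$. Suppose that $X$ is a run of at most $(1+\eta)k$ consecutive items of $S$ in the order of the keys, and let $I$ be the interval spanned by their keys. Then $\mu_S(I)\le(1+3\eta)k$, and
\[
|D(X)|\le\sigma\mu_S(I)+4\eta k\le(\sigma+7\eta)k .
\]

Now let $L$ be the set of relocated items, and let $X'$ consist of $k$ consecutive entries of the final filtered list of $S$. Let $X$ be the shortest run of $S$, in the order of the keys, that contains $X'\setminus L$. Items outside $L$ keep their relative order, so $X\setminus L=X'\setminus L$. Hence $|X|\le(1+\eta)k$ and $|D(X')|\le|D(X)|+|L|\le(\sigma+8\eta)k$.
\end{proof}

The next lemma collects the properties of $\psi$ that we need to verify \eqref{eq:balance}.

\begin{lemma}\label{lem:weights}
Let $v,b>0$ and $\tau\in(0,\infty]$. Let $w$ be the probability density on $(0,1]$ with $w(u)$ proportional to $\psi(v/\min\{\tau,bu\})$, and let $W(z)=\int_0^zw$. Then
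\begin{enumerate}
\item $z^{1/\theta}\le W(z)\le z^\theta$ for $z\in[0,1]$,
\item $w(u)\le u^{-\kappa}/\theta$ for $u\in(0,1]$,
\item $\int_0^1(w-1)^+\le\Delta_\infty(\theta)+\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
As a function of $\ln u$, $\ln w$ is continuous and piecewise linear, with slopes in $\{\kappa/\theta,0,-\kappa\}$. Thus
\[
z^{\kappa/\theta}w(u)\le w(zu)\le z^{-\kappa}w(u)\qquad(0<z,u\le1).
\]
Since $W(z)=z\int_0^1w(zu)\,du$ and $1+\kappa/\theta=1/\theta$, statement 1 follows. Setting $u=1$ and integrating the left inequality over $z$ gives $\theta w(1)\le1$. The right inequality with $u=1$ then gives statement 2.

For statement 3, put $u_0=v/b$. The function $w$ is nondecreasing for $u\le u_0$ and nonincreasing for $u\ge\eta u_0$. Hence $\{w>1\}$ is an interval. If it is empty we are done. Otherwise let $a\le a'$ be its endpoints, so that
\[
\int_0^1(w-1)^+=\big(W(a')-a'\big)+\big(a-W(a)\big).
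\]
By statement 1 and \eqref{eq:band}, each of the two terms is at most $\Delta_\infty(\theta)$. If $u_0\ge1$, then $a'=1$ and the first term is zero. If $u_0<1$, then $w$ attains its maximum at $\eta u_0$. In that case $a\le\eta$, and the second term is at most $\eta$.
\end{proof}

We now construct the smoothed ranks for a laminar family. For a set $S$ of items, let $a_S=\frac1{|S|}\sum_{x\in S}\frac1x$.

\begin{lemma}\label{lem:smooth}
Let $\F$ be laminar. There are independent positive random variables $Y_x\le x$, whose laws depend only on $\F$, with the following properties.
\begin{enumerate}
\item $\sum_x\Pr[Y_x\le y]\le Hy$ for all $y>0$.
\item Let $S\in\F$, and let $X$ be an independent uniformly random item of $S$. Then $Y_X=\min\{M,U/a_S\}$, where $U$ is uniform on $(0,1)$ and $M\in(0,\infty]$ is independent of the pair $(X,U)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Add all singletons to $\F$. A pool $S$ with $|S|>1$ is then partitioned by its maximal proper subpools $S_1,\dots,S_r$. With $q_i=|S_i|/|S|$ we have $a_S=\sum_iq_ia_{S_i}$. Define
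\[
Q_S(y)=\frac{1-a_Sy}{\sum_iq_i(1-a_{S_i}y)^+}\quad\text{for }0\le y<1/a_S,\qquad Q_S(y)=0\quad\text{for }y\ge1/a_S .
\]
The denominator equals $1-a_Sy+\sum_iq_i(a_{S_i}y-1)^+$. So for $y<1/a_S$,
\[
\frac1{Q_S(y)}=1+\frac{\sum_iq_i(a_{S_i}y-1)^+}{1-a_Sy}.
\]
It follows that $Q_S$ is nonincreasing, right-continuous, and equal to $1$ near $0$. It is therefore the tail function of a positive random variable.

Draw all of the following independently. For each item $x$, let $U_x$ be uniform on $(0,1)$. For each pool $S\ni x$ with $|S|>1$, let $M_{S,x}$ satisfy $\Pr[M_{S,x}>y]=Q_S(y)$. For a pool $S\ni x$, let $Y_x^S$ be the minimum of $xU_x$ and of all $M_{S',x}$ with $x\in S'\subseteq S$. Set $Y_x=Y_x^{[N]}$, so that $Y_x\le x$. We claim that
\begin{equation}\label{eq:uniform}
\frac1{|S|}\sum_{x\in S}\Pr[Y_x^S>y]=(1-a_Sy)^+\qquad(y\ge0).
\end{equation}
This is immediate for singletons. For larger $S$ and $x\in S_i$ we have $Y_x^S=\min\{M_{S,x},Y_x^{S_i}\}$. By induction, the left side of \eqref{eq:uniform} equals $Q_S(y)\sum_iq_i(1-a_{S_i}y)^+=(1-a_Sy)^+$.

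Since $a_{[N]}=H/N$, statement 1 follows from \eqref{eq:uniform} with $S=[N]$. For statement 2, let $U=a_SY_X^S$, which is uniform by \eqref{eq:uniform}. Let $M$ be the minimum of $M_{S',X}$ over the pools $S'\supsetneq S$, with $M=\infty$ if there are none. Every pool containing $X$ is nested with $S$, so $Y_X=\min\{M,U/a_S\}$. Given $X=x$, the variable $M$ is independent of $U$, and its law does not depend on $x$. Hence $M$ is independent of $(X,U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laminar}]
Run Algorithm~\ref{alg} with the variables of Lemma~\ref{lem:smooth}, so that $A=1$ and $B=H$. The groups are not used.

We verify \eqref{eq:balance}. Fix $S$, $l$ and $v$, and take $X,U,M$ as in Lemma~\ref{lem:smooth}. Condition on $M=\tau$, which does not change the law of $(X,U)$. Then $\psi(v/Y_X)=c_\tau w(U)$, where $c_\tau=\E[\psi(v/Y_X)\mid M=\tau]$ and $w$ is the density of Lemma~\ref{lem:weights} with $b=1/a_S$. Since $\Pr[X\in G_l]=p_l(S)$ and $\E\,w(U)=1$,
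\[
\Big|\E\big[(\mathbf 1_{X\in G_l}-p_l(S))\,\psi(v/Y_X)\,\big|\,M=\tau\big]\Big|
=c_\tau\Big|\E\big[\mathbf 1_{X\in G_l}(w(U)-1)\big]\Big|
\le c_\tau\int_0^1(w-1)^+ .
\]
The last step uses that the positive and negative parts of $w-1$ have the same integral. Applying Lemma~\ref{lem:weights} and averaging over $\tau$ gives \eqref{eq:balance} with $\sigma=\Delta_\infty(\theta)+\eta$.

As $|\F|<2N$, we have $\ln(N|\F|)\le3\ln N$, so Lemma~\ref{lem:round} applies. With probability at least $0.6$, the conclusions of Lemmas~\ref{lem:under} and~\ref{lem:round} both hold. The output arises from the order of the keys by relocating the late items. It is therefore $(\Delta_\infty(\theta)+9\eta,k)$-fair, and its underranking is at most
\[
\Gamma+1=\frac{6\cdot4^\theta H}{\theta\eta}\left(\frac Nk\right)^\theta+1\le\frac{25H}{\theta\eta}\left(\frac Nk\right)^\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
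We smooth the ranks within each group separately. Let $\zeta=(\theta^2\eta)^{1/\theta}<1$. Since $\F$ is a chain, each group can be ordered so that its intersection with every pool is a prefix. Let $j(x)$ be the position of $x$ in this order of its group. Sort each group again by $\min\{j(x),x/\zeta\}$, breaking ties arbitrarily, and let $i(x)$ be the new position of $x$. For any $s>0$, this minimum is at most $s$ for at most $(1+\zeta)s$ items of the group. Hence
\begin{equation}\label{eq:index}
i(x)\le(1+\zeta)\min\{j(x),x/\zeta\}.
\end{equation}
Let $Y_x$ be uniform on $(i(x)-1,i(x))$. We may take $A=2/\zeta$ and $B=2$.

To verify \eqref{eq:balance}, fix $v$ and a pool $S$, and let $n_l=|S\cap G_l|$. By symmetry assume that $n_1\ge n_2$. If $n_2=0$ there is nothing to prove. Otherwise put
\[
r_l=\sum_{x\in S\cap G_l}\E\,\psi(v/Y_x),\qquad\Phi_l=\int_0^{(1+\zeta)n_l}\psi(v/y)\,dy .
\]
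By \eqref{eq:index}, $r_l$ is the integral of $\psi(v/y)$ over a subset of $(0,(1+\zeta)n_l)$ of measure $n_l$. The omitted part is at most a fraction $\zeta$ of this interval. By statement 2 of Lemma~\ref{lem:weights}, with $\tau=\infty$ and $b=(1+\zeta)n_l$, it carries at most a fraction $\int_0^\zeta u^{-\kappa}\theta^{-1}du=\zeta^\theta/\theta^2=\eta$ of $\Phi_l$. Thus $(1-\eta)\Phi_l\le r_l\le\Phi_l$.

Let $z=n_2/n_1$, so that $p_1(S)=h_2(z)$. Statement 1 of Lemma~\ref{lem:weights} gives $z^{1/\theta}\le\Phi_2/\Phi_1\le z^\theta$. By \eqref{eq:band}, $|h_2(\Phi_2/\Phi_1)-p_1(S)|\le\Delta_2(\theta)$. The function $1/(1+s)$ is $\frac14$-Lipschitz in $\ln s$, and the logarithms of $r_2/r_1$ and $\Phi_2/\Phi_1$ differ by at most $-\ln(1-\eta)\le2\eta$. Therefore
\[
\left|\frac{r_1}{r_1+r_2}-p_1(S)\right|\le\Delta_2(\theta)+\eta .
\]
The deviation for group $2$ has the same absolute value, so \eqref{eq:balance} holds with $\sigma=\Delta_2(\theta)+\eta$. Lemmas~\ref{lem:under} and~\ref{lem:round} now apply as before. Using $\zeta^\theta=\theta^2\eta$, the underranking is at most
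\[
\Gamma+1=\frac{24}{\theta\eta\,\zeta^{\kappa}}\left(\frac{HN}k\right)^\theta+1=\frac{24\,\theta}{\zeta}\left(\frac{HN}k\right)^\theta+1\le\frac{25}\zeta\left(\frac{HN}k\right)^\theta.\qedhere
\]
\end{proof}

\section{Filters on Two Features}
An exponent below $1$ is possible only because the pools are structured. Once a filter can combine two thresholds, the best worst-case guarantee is attained, up to a constant, by placing a few top items first and shuffling the rest.

\begin{theorem}\label{thm:general}
Let $0<\delta<1/2$.
\begin{enumerate}
\item For all $k\le N$ there are two groups and two features $f_1,f_2:[N]\to\mathbb Z$ with the following property. Every ranking that is $(\delta,k)$-fair for the nonempty pools $\{x:f_1(x)\le s_1,\ f_2(x)\le s_2\}$ has underranking at least $(1/2-\delta)N/k$.
\item For any groups and any family $\F$, if $k\ge22C\delta^{-2}\ln(N|\F|)$, then some $(\delta,k)$-fair ranking has underranking at most $8N/(\delta k)$.
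\end{enumerate}
\end{theorem}
\begin{proof}
For statement 1, let $r=\floor{N/k}-1$. Let $D_0=[k]$ be group $1$, and let all other items form group $2$. Choose disjoint sets $D_1,\dots,D_r$ of $k$ items each from group $2$. Give the features $(0,0)$ to $D_0$, the features $(i,r+1-i)$ to $D_i$ for $1\le i\le r$, and $(r+1,r+1)$ to the remaining items. Each $D_0\cup D_i$ with $i\ge1$ is then a pool in which both groups have share $1/2$.

Let $\gamma$ be the underranking, and let $P$ be the set of items with rank at most $\gamma k$. Since $D_0\subseteq P$, the set $P$ includes the first $k$ entries of the filtered list of $D_0\cup D_i$. So it contains at least $(1/2-\delta)k$ items of each $D_i$. Hence $\gamma\ge1+(1/2-\delta)r\ge(1/2-\delta)(r+2)\ge(1/2-\delta)N/k$.

For statement 2, independent uniform keys are $0$-balanced. Apply Lemma~\ref{lem:round} with $\eta=\delta/8$, and move each item $x\le\eta k$ to rank $x$. Every other item satisfies $\pi(x)/x\le N/(\eta k)$.
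\end{proof}

\section{Conclusion}
For proportional quotas with a fixed tolerance, it matters whether fairness is imposed before or after filtering. Re-ranking one filtered list costs constant underranking \cite{GDL21}. A single order that is fair for all filters can cost a power of $N/k$, even with two groups and nested filters. For $k\ge C\log^3N$, we found this power for laminar families with any number of groups, and for chains with two groups.

Several cases remain open. For a fixed number $\ell\ge3$ of groups, and for two groups on general laminar families, our results place the exponent only between $\theta_\ell(\delta)$ and $\theta_\infty(\delta)$. Our upper bounds need windows of at least logarithmic length, and we do not know whether the logarithmic factors in Corollary~\ref{cor:exact} are necessary. Finally, all our bounds are for the worst case. The chains in Theorem~\ref{thm:lower} have group shares that change at every scale, and populations with more stable shares may allow much smaller underranking.

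\begin{thebibliography}{KNRW18}

\bibitem[AY26]{AY26}
Seiei Ando and Yu Yokoi.
\newblock Ranking and rank aggregation with matroid prefix constraints.
\newblock arXiv:2607.07153, 2026.

\bibitem[CR80]{CR80}
Ronald R. Coifman and Richard Rochberg.
\newblock Another characterization of BMO.
\newblock {\em Proceedings of the American Mathematical Society}, 79:249--254, 1980.

\bibitem[CSV18]{CSV18}
L. Elisa Celis, Damian Straszak, and Nisheeth K. Vishnoi.
\newblock Ranking with fairness constraints.
\newblock In {\em ICALP}, 2018.

\bibitem[DHP$^+$12]{DHP12}
Cynthia Dwork, Moritz Hardt, Toniann Pitassi, Omer Reingold, and Richard Zemel.
\newblock Fairness through awareness.
\newblock In {\em ITCS}, 2012.

\bibitem[DI19]{DI19}
Cynthia Dwork and Christina Ilvento.
\newblock Fairness under composition.
\newblock In {\em ITCS}, 2019.

\bibitem[GB21]{GB21}
David Garc\'ia-Soriano and Francesco Bonchi.
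\newblock Maxmin-fair ranking: Individual fairness under group-fairness constraints.
\newblock In {\em KDD}, 2021. arXiv:2106.08652.

\bibitem[GDB$^+$26]{GDB26}
Subhodeep Ghosh, Zhihui Du, Angela Bonifati, Manish Kumar, David Bader, and Senjuti Basu Roy.
\newblock Reordering stream output for group fairness: Algorithms, proofs, and extended experiments.
\newblock arXiv:2601.08976, 2026.

\bibitem[GDL21]{GDL21}
Sruthi Gorantla, Amit Deshpande, and Anand Louis.
\newblock On the problem of underranking in group-fair ranking.
\newblock In {\em ICML}, PMLR 139:3777--3787, 2021. arXiv:2010.06986.

\bibitem[GMDL23]{GMDL23}
Sruthi Gorantla, Anay Mehrotra, Amit Deshpande, and Anand Louis.
\newblock Sampling individually-fair rankings that are always group fair.
\newblock arXiv:2306.11964, 2023.

\bibitem[KNRW18]{KNRW18}
Michael Kearns, Seth Neel, Aaron Roth, and Zhiwei Steven Wu.
\newblock Preventing fairness gerrymandering: Auditing and learning for subgroup fairness.
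\newblock In {\em ICML}, 2018.

\bibitem[MU05]{MU05}
Michael Mitzenmacher and Eli Upfal.
\newblock {\em Probability and Computing}.
\newblock Cambridge University Press, 2005.

\bibitem[MV22]{MV22}
Anay Mehrotra and Nisheeth K. Vishnoi.
\newblock Fair ranking with noisy protected attributes.
\newblock In {\em NeurIPS}, 2022.

\bibitem[NY06]{NY06}
Ashkan Nikeghbali and Marc Yor.
\newblock Doob's maximal identity, multiplicative decompositions and enlargements of filtrations.
\newblock {\em Illinois Journal of Mathematics}, 50:791--814, 2006.

\bibitem[TLC26]{TLC26}
Gayane Taturyan, Charlotte Laclau, and Stephan Cl\'emen\c{c}on.
\newblock Hidden disparities in ranking: Category-aware fairness via distributional stability.
\newblock arXiv:2610.40182, 2026.

\bibitem[ZBC$^+$17]{ZBC17}
Meike Zehlike, Francesco Bonchi, Carlos Castillo, Sara Hajian, Mohamed Megahed, and Ricardo Baeza-Yates.
\newblock FA*IR: A fair top-$k$ ranking algorithm.
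\newblock In {\em CIKM}, 2017.

\end{thebibliography}
\end{document}
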